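# NONPARAMETRIC ADDITIVE PANELS WITH INDIVIDUAL EFFECTS: HOW MANY PERIODS ARE NEEDED?

Claude

*Autonomous unpublished manuscript*

This paper derives minimax rates for additive panel models with individual effects, time effects, and predetermined covariables, such as lagged responses. There are $n$ independent and identically distributed individuals and $T$ periods, with $n$ at least a multiple of $\log T$. The errors are martingale differences with bounded conditional variances. The components have smoothness $\beta\ge1$ on a fixed interval, and the conditional density of the covariables given their past is, on average, bounded from below on the corresponding cube. No mixing or invertibility condition is imposed. The minimax $L_1$ risk on the interval is then of order $(nT)^{-\beta/(2\beta+1)}+T^{-3/2}$. For $\beta=2$ the one-dimensional regression rate is thus attainable if and only if $T$ is at least of order $n^{4/11}$. Suppose in addition that the covariables have the same law in the first and last periods, with a bounded moment of order $5/2$, and that the components are Hölder continuous of order $\alpha$ on the whole line. Then for fixed $T\ge2$ the regression rate is attainable if and only if $\alpha\ge\beta/(2\beta+1)$. The estimators use sequentially chosen instruments with values $\pm1$.

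## 1. INTRODUCTION

Panel data make it possible to separate the dynamics of a series from permanent differences between individuals. Additive models make it possible to estimate nonlinear effects of several variables at the rate of one-dimensional smoothing (Stone, 1985). It is the aim of this paper to find out when both can be done at once.

We consider the model

$$Y^{it}=\sum_{j=1}^p m_j(X_j^{it})+\eta_t+\lambda_i+\varepsilon^{it}\qquad(i=1,\dots,n;\ t=1,\dots,T). \tag{1.1}$$

The functions $m_j$, the time effects $\eta_t$, and the individual effects $\lambda_i$ are unknown. The covariables may depend on $\lambda_i$ and on earlier errors. In particular, they may include lagged responses.

Mammen, Støve, and Tjøstheim (2009) developed a smooth backfitting theory for (1.1) without individual effects. Their smoothness assumptions concern only a compact cube, and observations outside the cube are discarded. For the full model they point out in their Section 2.6 that their approach needs mixing conditions and a sufficiently fast growth of $T$. They leave open how fast $T$ has to grow and whether another method could work in short panels.

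There are two difficulties. Subtracting individual means causes a bias of order $1/T$ (Nickell, 1981). Differencing with lagged instruments (Anderson and Hsiao, 1981; Arellano and Bond, 1991) avoids this bias, but it cannot be combined with discarding observations, because the event that $X^{i,t+1}$ lies in the cube depends on $\varepsilon^{it}$. Estimation on the cube therefore appears to depend on the process everywhere.

We obtain the following results. They assume martingale difference errors with bounded conditional variances, smoothness $\beta\ge1$ on $[0,1]$, an averaged lower bound for the conditional density of the covariables on $[0,1]^p$, and $n\ge C_0\log T$. With no further assumption, the minimax $L_1$ risk on $[0,1]$ has the exact order

$$(nT)^{-\beta/(2\beta+1)}+T^{-3/2}.$$

Thus the order $1/T$ can be improved without any mixing, but only to $T^{-3/2}$. Now suppose also that the $m_j$ have Hölder exponent $\alpha\in[0,1]$ on the line, and that the laws of $X^{i1}$ and $X^{iT}$ have bounded moments of order $5/2$ and transport distance at most $d$. Then the risk is at most of order

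$$(nT)^{-\beta/(2\beta+1)}+T^{-1}\min\{T^{-1/2},\ n^{-\alpha}+d\}. \tag{1.2}$$

This order is exact if $\alpha=0$, if $\alpha\ge\beta/(2\beta+1)$, or if $d\ge n^{-\alpha}$. Otherwise it is exact up to a factor $\log n$. For stationary covariables and $\beta=2$, two periods give the rate $n^{-2/5}$ as soon as $\alpha\ge2/5$. The lower bounds allow general feedback from responses to covariables.

The closest earlier papers are Su and Lu (2013) and Lee (2014). Su and Lu treat fixed $T$ by solving a Fredholm equation of the second kind with iterated local polynomial fits. This approach relies on invertibility of an integral operator, which can fail even in a stationary linear autoregression; see Section 2.4. Lee studies a within-group series estimator for stationary mixing panels and corrects its bias for large $T$. Both papers derive limit distributions, which we do not. Our contribution is to remove the invertibility and mixing conditions and to determine what can be achieved without them. For linear models, Mikusheva, Sølvsten, and Jing (2026) give correctly centered instruments and inference that is robust to weak identification. Chamberlain (2022) and Bonhomme, Dano, and Graham (2025) study moment conditions under feedback and models in which informative conditions do not exist.

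The paper is organized as follows. Section 2 introduces the estimators and states the upper bounds. Lower bounds are given in Section 3, and Section 4 concludes. Section 5 states a general theorem for linear functionals, from which the upper bounds follow. All proofs are in Section 6.

## 2. ESTIMATION IN PANELS WITH INDIVIDUAL EFFECTS

### 2.1. The Model and Its Assumptions

Let $n,T\ge2$, and fix $\beta\ge1$, $M>0$, and $0<\delta<1$. The $\eta_t$ are arbitrary constants. We omit the index $i$ for a generic individual.

**(A1)** The vectors $(\lambda_i,X^{i1},\dots,X^{iT},\varepsilon^{i1},\dots,\varepsilon^{iT})$ are independent and identically distributed (i.i.d.). Given $X^1,\dots,X^t,\varepsilon^1,\dots,\varepsilon^{t-1}$, the error $\varepsilon^t$ has mean zero and variance at most $M$.

**(A2)** On $[0,1]$ each $m_j$ has Hölder norm of order $\beta$ at most $M$, and $\int_0^1m_j=0$.

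The Hölder norm includes the sup norms of all derivatives of order less than $\beta$. Hence $m_j$ has Lipschitz constant at most $M$ on $[0,1]$. The next condition says that the cube can be reached.

**(A3)** For $t=2,\dots,T$ there is a function $\delta_t\in[0,1]$ of $X^1,\dots,X^{t-1}$ such that the conditional law of $X^t$, given these variables, dominates $\delta_t$ times Lebesgue measure on $[0,1]^p$. Moreover, $(T-1)^{-1}\sum_{t=2}^T\mathrm E\delta_t\ge\delta$.

The variable $\delta_t$ may vanish for many histories, and some individuals may never enter the cube. No upper bound or smoothness is required of any density.

Condition (A3) allows one lagged response among the covariables. With $q\ge2$ lags, consecutive covariable vectors share coordinates. One then applies the assumptions and the upper bounds to the subpanel of periods $1,1+q,1+2q,\dots$, which requires $T>q$.

Let $\mathcal P$ be the class of models satisfying (A1)–(A3). For short panels we add a global condition. Let $0\le\alpha\le1$ and $d\ge0$. Put $\omega(x)=x^\alpha+x$ for $x>0$ and $\omega(0)=0$.

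**(A4)** For all $j$ and all real $x,y$ we have $|m_j(x)-m_j(y)|\le M\omega(|x-y|)$. For $t=1$ and $t=T$ we have $\mathrm E|X_j^t|^{5/2}\le M$. There is a coupling $(U,U')$ of the laws of $X^1$ and $X^T$ with $\mathrm E\sum_j\omega(|U_j-U_j'|)\le d$.

Linear functions are allowed, and for $\alpha=0$ no continuity is required. Stationary covariables have $d=0$. We write $\mathcal P(\alpha,d)$ for the class satisfying (A1)–(A4). Positive constants $c,C,C_0,C_1$ depend only on $p,\beta,\alpha,M,\delta$.

### 2.2. Sign Instruments

The method rests on a simple inequality. Let $p=1$ and $T=2$, and suppose that $X^1$ and $X^2$ have the same law. Let $g(X^1)$ be integrable, with $\int_0^1g=0$, and put $a=\operatorname{sign}g(X^1)$, where $\operatorname{sign}0=1$. Then (A3) gives

$$\mathrm E\big[a\{g(X^1)-g(X^2)\}\big]=\mathrm E\big[|g(X^2)|-a\,g(X^2)\big]\ge\delta\int_0^1|g|. \tag{2.1}$$

So the sign of $g$ is a bounded and relevant instrument for $g$, whatever the process does outside $[0,1]$. The equality is a discrete form of Tanaka's formula. The inequality is dual to the existence of bounded solutions of Poisson's equation for recurrent chains (Neveu, 1972).

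We estimate a linear functional of $m_j$ by a weighted sum of responses. While passing through the data we keep track of a function $g$ on which the weights chosen so far perform badly, and we use its sign as the next instrument. This follows the scheme of Blackwell (1956), in the online form of Abernethy, Bartlett, and Hazan (2011). Sequentially chosen weights were used for bias removal in linear regression by Deshpande, Mackey, Syrgkanis, and Taddy (2018).

We first remove the time effects by forming pairs of individuals, called *units*. For $u=1,\dots,n'=\lfloor n/2\rfloor$ put

$$Z^{ut}=(X^{2u-1,t},X^{2u,t}),\qquad V^{ut}=Y^{2u-1,t}-Y^{2u,t},\qquad e^{ut}=\varepsilon^{2u-1,t}-\varepsilon^{2u,t}.$$

For a tuple $g=(g_1,\dots,g_p)$ and $z=(x,x')$ write $g(z)=\sum_j\{g_j(x_j)-g_j(x'_j)\}$. Then

$$V^{ut}=m(Z^{ut})+\lambda_{2u-1}-\lambda_{2u}+e^{ut}.$$

Let $N=n'T$ and $A=[0,1]^{2p}$. A period with $Z^{ut}\in A$ is called a *visit*.

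The function $g$ has an inner and an outer part. The set $\mathcal G^{\rm in}$ consists of the tuples whose components have Lipschitz constant at most $M$, integrate to zero over $[0,1]$, and are constant on $(-\infty,0]$ and on $[1,\infty)$. We use the norm $\|g\|_{\rm in}^2=\sum_j\int_0^1(g_j')^2$.

Let $J=\lceil\log_2n\rceil$. The set $\mathcal G^{\rm out}$ consists of the tuples whose components vanish on $[0,1]$, are linear between the points of $2^{-J}\mathbb Z$, and satisfy $|g_j(x)-g_j(y)|\le2M\omega(|x-y|)$ at these points. Here the norm is

$$\|g\|_{\rm out}^2=\sum_{j=1}^p\sum_{r=0}^J2^{-r(1/2-\alpha)}\sum_{k\in\mathbb Z}\frac{\{g_j((k+1)2^{-r})-g_j(k2^{-r})\}^2}{(1+|k2^{-r}|)^{3/2}}.$$

Each set is closed, convex, and symmetric in the corresponding Hilbert space. In either space we identify a linear functional with its Riesz representer.

### 2.3. The Algorithm

Fix $j$ and a measurable function $\varphi:[0,1]\to[-1,1]$. Our target is $\ell(m)$, where $\ell(g)=\int_0^1\varphi g_j$. Choose $\kappa\ge1$ and put $D=C_1\sqrt{N\kappa}$, with $C_1\ge1$ specified in Section 6.

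Each unit has an opening point, a closing point, and a starting time $s_u$. There are two versions.

- *Global version.* The opening point is period 1, the closing point is period $T$, and $s_u=1$.
- *Local version.* This requires $H=\lfloor\delta^2(T-1)/2\rfloor\ge1$. We let $s_u$ be the time of the $H$th visit. Both the opening and the closing point are the average of the first $H$ visits. This means that the values of $g$, $V$, and $e$ at the point are their averages over these visits. A unit with fewer than $H$ visits is skipped, and we put $s_u=T$.

The algorithm maintains a function $g=g^{\rm in}+g^{\rm out}$ and a number $Q\ge0$, all initially zero. It proceeds by *moves*. A move consists of a point $P$, a weight $b$, and a switch $I\in\{0,1\}$. It defines the functional

$$z(f)=I\,\ell(f)-b\,f(P).$$

After every move, $g^{\rm in}$ is replaced by the projection of $g^{\rm in}+N^{-1/2}z$ onto $\mathcal G^{\rm in}$. The units are treated one after the other, as follows.

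**Step 1.** Let $a$ be the sign of $g$ at the opening point. Make a move at this point with $b=a$ and $I=0$.

**Step 2.** For $t=s_u+1,\dots,T$, put $a'=\operatorname{sign}g(Z^{ut})$ if $t$ is a visit and $a'=a$ otherwise. Make a move at period $t$ with

$$b=a'-a,\qquad I=\mathbf 1\{Q\,|\ell(g)|\le D^2/N\}.$$

Using the function $g$ from before the move, replace $Q$ by

$$\max\{0,\ Q+I|\ell(g)|-b\,g(Z^{ut})-D/N\}.$$

Then replace $a$ by $a'$.

**Step 3.** Make a move at the closing point with $b=-a$ and $I=0$.

**Step 4** (global version only). Replace $g^{\rm out}$ by the projection of $g^{\rm out}+n^{-1/2}\bar z_u$ onto $\mathcal G^{\rm out}$, where $\bar z_u$ is the sum of the functionals of the unit's moves.

Number the moves by $k$ and put

$$S_\varphi=\sum_kb_kV(P_k),\qquad R_\varphi=\sum_kI_k,\qquad\widehat\theta_\varphi=S_\varphi/\max\{R_\varphi,1\}.$$

The weights of each unit sum to zero, so the individual effects cancel. The switch adapts the procedure to the unknown times at which the cube can be reached. Its form is taken from the drift-plus-penalty rule of queueing theory (Neely, 2010).

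To estimate $m_j$ itself we use the minimum distance method of Yatracos (1985). Put $\epsilon=N^{-\beta/(2\beta+1)}$. The functions on $[0,1]$ satisfying (A2) contain an $\epsilon$-net $\mathcal N$ for the sup norm with $\log|\mathcal N|\le C\epsilon^{-1/\beta}$ (Kolmogorov and Tikhomirov, 1959). Let $\Phi=\{\operatorname{sign}(f-f'):f,f'\in\mathcal N\}$ and $\kappa=1+\log|\Phi|+\log N$. Define

$$\widehat m_j=\arg\min_{f\in\mathcal N}\ \max_{\varphi\in\Phi}\Big|\widehat\theta_\varphi-\int_0^1\varphi f\Big|. \tag{2.2}$$

If $H=0$, the local version is defined to be $\widehat m_j=0$.

### 2.4. Rates of Convergence

We use the loss $\|\widehat m-m\|_1=\sum_j\int_0^1|\widehat m_j-m_j|$. The first result makes no assumption outside the cube.

**THEOREM 1.** *Assume (A1)–(A3) and $n\ge C_0\log T$. Then the local version satisfies*

$$\mathrm E\|\widehat m-m\|_1\le C\big\{(nT)^{-\beta/(2\beta+1)}+T^{-3/2}\big\}.$$

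The second result is informative for every $T\ge2$.

**THEOREM 2.** *Assume (A1)–(A4) and $n\ge C_0\log T$. Then the global version satisfies*

$$\mathrm E\|\widehat m-m\|_1\le C\big\{(nT)^{-\beta/(2\beta+1)}+(n^{-\alpha}+d)/T\big\}.$$

Choosing the version with the smaller bound gives (1.2).

As an example, take an additive autoregression without time effects, with Lipschitz components that satisfy (A2). Suppose that $(\lambda,Y^t)_t$ is stationary with $\mathrm E|Y^t|^{5/2}<\infty$. Let the errors be centered, with finite variance and a continuous positive density, and independent of $\lambda$ and the past. On the subpanel of Section 2.1, the conditional density of the next covariable vector given $\lambda$ and the past has a positive minimum on the cube. The expectation of this minimum does not depend on $t$. Hence (A3) holds, and Theorem 2 applies with $d=0$.

This includes cases in which the usual integral equation is ill posed. Consider a stationary linear first-order autoregression with normal errors, in which $\lambda$ has a Student distribution with three degrees of freedom. The correlation between $\mathbf 1\{Y^{t-1}>y\}$ and $\mathbf 1\{Y^t>y\}$ tends to one as $y\to\infty$. Therefore $g\mapsto g-\mathrm E[g(Y^t)\mid Y^{t-1}=\cdot\,]$ has no bounded inverse on the centered square integrable functions. The regression rate is nevertheless attained with $T=2$.

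## 3. LOWER BOUNDS

For a class of models let $\mathcal R(\cdot)=\inf_{\widehat m}\sup\mathrm E\|\widehat m-m\|_1$. The infimum runs over all estimators, including those that use the observations outside the cube. In this section $M$ exceeds a suitable absolute constant.

**THEOREM 3.** *Put $L_n=1$ if $\alpha=0$ and $L_n=\log n$ otherwise. For all $n,T\ge2$,*

$$\mathcal R(\mathcal P(\alpha,d))\ge c\left\{(nT)^{-\beta/(2\beta+1)}+\frac{\min\{T^{-1/2},d\}}{T}+\frac{\min\{T^{-1/2},n^{-\alpha}\}}{T\,L_n}\right\}. \tag{3.1}$$

*This remains true if it is known that $\eta_t=0$ and that $\varepsilon^t$ is standard normal and independent of $\lambda,X^1,\dots,X^t,\varepsilon^1,\dots,\varepsilon^{t-1}$.*

*Furthermore, let $p=1$ and $\delta\le1/4$. For each $T$ the class $\mathcal P$ contains two autoregressions, $X^t=Y^{t-1}$, that generate the same law of the data and whose regression functions are Lipschitz on $\mathbb R$ and at $L_1[0,1]$ distance at least $cT^{-3/2}$.*

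The last statement shows that the term $T^{-3/2}$ reflects a failure of identification. Because $\mathcal P(0,0)\subset\mathcal P$, Theorems 1–3 have the following consequences.

**COROLLARY 1.** *For $n\ge C_0\log T$ the risk $\mathcal R(\mathcal P)$ is of exact order $(nT)^{-\beta/(2\beta+1)}+T^{-3/2}$. In this range the regression rate is attainable uniformly over $\mathcal P$ if and only if $n^{2\beta/(4\beta+3)}=O(T)$.*

**COROLLARY 2.** *Let $T\ge2$ be fixed. The rate $n^{-\beta/(2\beta+1)}$ is attainable uniformly over $\mathcal P(\alpha,0)$ if and only if $\alpha\ge\beta/(2\beta+1)$. For $\alpha=0$ no estimator is uniformly consistent.*

## 4. SUMMARY AND OPEN PROBLEMS

For $\beta=2$ we have found two ways to reach the one-dimensional rate in model (1.1). Under the local conditions (A1)–(A3) one needs $T$ of order at least $n^{4/11}$, and mixing is unnecessary. If (A4) also holds with $d=0$ and $\alpha\ge2/5$, two periods suffice. When the covariables include lagged responses, time effects will usually make $d$ positive, and (1.2) bounds the resulting loss.

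Several questions remain. A factor $\log n$ separates the bounds when $0<\alpha<\beta/(2\beta+1)$ and $d<n^{-\alpha}$. The models used for (3.1) have a predetermined covariable that is not a lagged response. For pure autoregressions we have proved only the lower bound $T^{-3/2}$ in $\mathcal P$. The least favorable models are highly persistent, so smaller $T$ may suffice under mixing conditions.

We have not treated pointwise risk or limit distributions. The estimator (2.2) uses the constants of the class and needs one pass through the data for each of exponentially many functions $\varphi$. It establishes the rate but is not a practical curve estimator. A single functional needs only one pass.

## 5. A GENERAL THEOREM FOR LINEAR FUNCTIONALS

Put $\Gamma=\sum_{r=0}^J2^{r(1/2-\alpha)}$, and define

$$B=\begin{cases}T^{-3/2}&\text{for the local version,}\\ (n^{-\alpha}+\Gamma n^{-1/2}+d)/T&\text{for the global version.}\end{cases}$$

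The term $\Gamma n^{-1/2}$ is of order $n^{-\alpha}$, $n^{-1/2}\log n$, or $n^{-1/2}$ according as $\alpha<1/2$, $\alpha=1/2$, or $\alpha>1/2$.

**THEOREM 4.** *Let $\Phi$ be any finite set of measurable functions from $[0,1]$ to $[-1,1]$, and let $\kappa\ge1+\log|\Phi|$. Assume (A1) and (A2). For the local version assume $H\ge1$, and for the global version assume (A4). Then*

$$\mathrm E\max_{\varphi\in\Phi}\Big|S_\varphi-R_\varphi\int_0^1\varphi\,m_j\Big|\le C\big(\sqrt{N\kappa}+NB\big). \tag{5.1}$$

*If (A3) also holds, then*

$$\mathrm P\Big(\min_{\varphi\in\Phi}R_\varphi<\delta^2N/16\Big)\le|\Phi|e^{-\kappa}+e^{-cn}. \tag{5.2}$$

Inequality (5.1) does not use (A3). By Markov's inequality, the set

$$\big\{\theta:\ |S_\varphi-R_\varphi\theta|\le xC(\sqrt{N\kappa}+NB)\big\}$$

covers $\int_0^1\varphi m_j$ with probability at least $1-1/x$, in finite samples and however weak the instruments are. Condition (A3) serves only to make this set short.

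## 6. PROOFS

We use two known inequalities. Let $\mathcal G\ni0$ be a closed convex subset of a Hilbert space and let $s>0$. Put $g_1=0$, and let $g_{k+1}$ be the projection of $g_k+sz_k$ onto $\mathcal G$. Then for all $f\in\mathcal G$,

$$\sum_kz_k(f)\le\sum_kz_k(g_k)+\frac{\|f\|^2}{2s}+\frac s2\sum_k\|z_k\|^2 \tag{6.1}$$

(Zinkevich, 2003). This follows by summing $\|g_{k+1}-f\|^2\le\|g_k+sz_k-f\|^2$.

Next, martingale differences $\xi_k$ in $\mathbb R^F$ satisfy $\mathrm E\|\sum\xi_k\|_r^2\le(r-1)\sum\mathrm E\|\xi_k\|_r^2$ for $r\ge2$ (Pinelis, 1994). The choice $r=2+\log F$ gives

$$\mathrm E\Big\|\sum_k\xi_k\Big\|_\infty^2\le C(1+\log F)\sum_k\mathrm E\|\xi_k\|_\infty^2. \tag{6.2}$$

**Proof of Theorem 4.** Fix $\varphi$ for the moment. Let $g_k$ and $Q_k$ be the values of $g$ and $Q$ just before move $k$, and put $\ell_k=|\ell(g_k)|$. We write $\sum'$ for a sum over the moves of Step 2. There are at most $N$ such moves and at most $2N$ moves in all. For a move of Step 2 at $(u,t)$ put

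$$c_k=b_kg_k(Z^{ut})=\mathbf 1\{Z^{ut}\in A\}\big\{|g_k(Z^{ut})|-a\,g_k(Z^{ut})\big\}, \tag{6.3}$$

where $a$ is the sign held before the move. Outer functions vanish on $A$, so $0\le c_k\le C$ and $0\le\ell_k\le C$.

*The size of $Q$.* The number $Q$ can increase only if $I_k=1$ and $\ell_k>D/N$, and these two conditions force $Q_k<D$. Hence $Q\le D+C$ throughout. Each update adds at least $I_k\ell_k-c_k-D/N$ to $Q$. Summing gives

$${\sum}'(I_k\ell_k-c_k)\le2D+C. \tag{6.4}$$

*Proof of (5.2).* Let $\mathcal Z_{ut}$ be generated by the covariables of the earlier units and by $Z^{u1},\dots,Z^{ut}$. The event $\{t>s_u\}$ is $\mathcal Z_{u,t-1}$-measurable, and so are $g_k$, $Q_k$, and $a$ for the move of Step 2 at $(u,t)$. Let $\delta^{ut}$, also written $\delta_{(k)}$, be the product of the variables $\delta_t$ of the two individuals in the unit. By independence, the conditional law of $Z^{ut}$ dominates $\delta^{ut}$ times Lebesgue measure on $A$.

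We have $\int_Ag_k=0$. Integrating $g_k$ over all coordinates except $x_j$ gives its $j$th component, so $\int_A|g_k|\ge\ell_k$. The expression in braces in (6.3) is nonnegative, and therefore

$$\mathrm E[c_k\mid\mathcal Z_{u,t-1}]\ge\delta_{(k)}\int_A(|g_k|-a\,g_k)\ge\delta_{(k)}\ell_k. \tag{6.5}$$

The square of the updated value of $Q$ is at most $(Q_k+I_k\ell_k-c_k)^2$. Summing gives

$$0\le{\sum}'Q_k(I_k\ell_k-c_k)+CN.$$

The switch $I_k$ minimizes $x(Q_k\ell_k-D^2/N)$ over $x\in[0,1]$. Comparison with $x=\delta_{(k)}$ yields

$$\frac{D^2}N{\sum}'(\delta_{(k)}-I_k)\le{\sum}'Q_k(\delta_{(k)}\ell_k-c_k)+CN.$$

By (6.5), the sum on the right is a supermartingale with increments bounded by $CD$. By the Azuma–Hoeffding inequality it is at most $CD\sqrt{N\kappa}$, except with probability $e^{-\kappa}$. These constants do not depend on $C_1$. Outside the exceptional event we thus have

$$R_\varphi\ge{\sum}'\delta_{(k)}-CN/C_1. \tag{6.6}$$

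The sum in (6.6) equals $\sum_u\sum_{t>s_u}\delta^{ut}$ and does not depend on $\varphi$. By (A3) and Jensen's inequality, $\sum_{t=2}^T\mathrm E\delta^{ut}\ge\delta^2(T-1)$. In the local version,

$$\mathrm E\sum_{2\le t\le s_u}\delta^{ut}\le\mathrm E\sum_{2\le t\le s_u}\mathbf 1\{Z^{ut}\in A\}\le H.$$

In both versions, therefore, the variables $\sum_{t>s_u}\delta^{ut}$ are i.i.d., lie in $[0,T-1]$, and have mean at least $\delta^2(T-1)/2$. By Hoeffding's inequality their sum is at least $\delta^2n'(T-1)/4\ge\delta^2N/8$, except with probability $e^{-cn}$. Choose $C_1$ so that $C/C_1\le\delta^2/16$ in (6.6). A union bound over $\Phi$ proves (5.2).

*Proof of (5.1): the common part.* The weights of each unit sum to zero, so

$$S_\varphi-R_\varphi\ell(m)=\sum_kb_ke(P_k)-\sum_kz_k(m). \tag{6.7}$$

Write $O_u$ and $O_u'$ for the opening and closing points of unit $u$, and $g^u$ for the value of $g$ before its first move. An opening move has $z_k(g_k)=-|g^u(O_u)|$. A closing move has $z_k(g_k)\le|g_k(O'_u)|$.

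The inner norm dominates the sup norm of each component, so $\|z_k\|_{\rm in}\le C$. Projections are contractions. Hence a move changes $g^{\rm in}$ by at most $CN^{-1/2}$ in sup norm, while $g^{\rm out}$ stays fixed within a unit. Together with (6.4) this gives

$$\sum_kz_k(g_k)\le CD+\sum_uF_u,\qquad F_u=|g^u(O'_u)|-|g^u(O_u)|, \tag{6.8}$$

where $F_u=0$ for a skipped unit.

Let $m^{\rm in}\in\mathcal G^{\rm in}$ agree with $m$ on $[0,1]$, and put $m^{\rm out}=m-m^{\rm in}$. By (6.1), for either sign,

$$\pm\sum_kz_k(m^{\rm in})\le\sum_kz_k(g_k^{\rm in})+C\sqrt N. \tag{6.9}$$

*The local version.* Only visits receive weight, $g^{\rm out}=0$, and $O_u=O'_u$. Thus (6.8) and (6.9) give $|\sum_kz_k(m)|\le CD$ for every $\varphi$.

The weight assigned to $(u,t)$ in Step 2 is $\mathcal Z_{ut}$-measurable and bounded by 2. By (A1), the terms of $\sum'b_ke(P_k)$ are martingale differences in the lexicographic order of $(u,t)$. By (6.2), the maximum over $\varphi$ of the absolute value of this sum has expectation at most $C\sqrt{N\kappa}$.

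For every $\varphi$, the opening and closing moves of unit $u$ contribute to the error sum at most

$$\frac2H\Big|\sum_te^{ut}\,\mathbf 1\{t\text{ is one of the first }H\text{ visits}\}\Big|$$

in absolute value. The sum is a martingale with second moment at most $CH$. Since $H\ge cT$, these contributions have total expectation at most $CnT^{-1/2}\le CNB$. This proves (5.1) for the local version.

*The global version.* For $g\in\mathcal G^{\rm out}$ the increments at level $r$ are at most $C2^{-r\alpha}$, and $\sum_k(1+|k2^{-r}|)^{-3/2}\le C2^r$. Hence $\|g\|_{\rm out}^2\le C\Gamma$.

A grid point $x$ is reached from 0 by at most $|x|+1$ unit steps and at most one step at each level $r=1,\dots,J$. The Cauchy–Schwarz inequality gives, for every $g$ in the outer Hilbert space,

$$g_j(x)^2\le C\Gamma(1+|x|)^{5/2}\|g\|_{\rm out}^2.$$

By linear interpolation this holds for all real $x$. On outer functions, $\bar z_u$ involves only the opening and closing moves. With $W_u=1+|Z^{u1}|+|Z^{uT}|$ we get $\|\bar z_u\|_{\rm out}^2\le C\Gamma W_u^{5/2}$.

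The linear interpolant of $m^{\rm out}$ on the grid belongs to $\mathcal G^{\rm out}$. It differs from $m^{\rm out}$ by at most $Cn^{-\alpha}$, and both vanish at visits. Apply (6.1) to the interpolant and to its negative, with $s=n^{-1/2}$. Adding (6.9) and using (6.8), we obtain

$$\Big|\sum_kz_k(m)\Big|\le CD+\sum_uF_u+Cn^{1-\alpha}+C\Gamma n^{-1/2}\sum_uW_u^{5/2}. \tag{6.10}$$

The last term does not depend on $\varphi$, and by (A4) its expectation is at most $C\Gamma\sqrt n$.

The function $g^u$ depends only on earlier units. Its components have modulus of continuity at most $C\omega$ on the whole line; between grid points this follows because $\omega(x)/x$ is decreasing. Applying the coupling in (A4) to both individuals gives

$$\mathrm E[F_u\mid\text{earlier units}]\le Cd.$$

Also $|F_u|\le CW_u$ for all $\varphi$. By (6.2), applied to the conditionally centered $F_u$, the positive part of $\max_\varphi\sum_uF_u$ has expectation at most $C(nd+\sqrt{n\kappa})$.

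Finally, the total weight on $e^{ut}$ is bounded and $\mathcal Z_{ut}$-measurable for every $t$, including $t=1$ and $t=T$. So (6.2) bounds the expected maximum of the absolute error sum in (6.7) by $C\sqrt{N\kappa}$. Together with (6.10) this proves (5.1). ∎

**Proof of Theorems 1 and 2.** If $H=0$, then $T\le C$ and Theorem 1 is trivial. In all other cases put $\Delta=\max_{\varphi\in\Phi}|\widehat\theta_\varphi-\int\varphi m_j|$. Choose $f\in\mathcal N$ within distance $\epsilon$ of $m_j$. The criterion in (2.2) is at most $\Delta+\epsilon$ at $f$, and hence also at $\widehat m_j$. Taking $\varphi=\operatorname{sign}(\widehat m_j-f)$ gives

$$\int_0^1|\widehat m_j-m_j|\le2\Delta+3\epsilon.$$

The loss is bounded. Thus (5.1) and (5.2) imply

$$\mathrm E\int_0^1|\widehat m_j-m_j|\le C\big(\sqrt{\kappa/N}+B+\epsilon+N^{-1}+e^{-cn}\big).$$

Here $\kappa\le CN^{1/(2\beta+1)}$, so $\sqrt{\kappa/N}\le C\epsilon$. If $C_0$ is large, then $e^{-cn}\le C(nT)^{-1/2}$. For $\alpha<1/2$ we have $\Gamma n^{-1/2}\le Cn^{-\alpha}$, and for $\alpha\ge1/2$ we have $\Gamma n^{-1/2}/T\le C\epsilon$. Both theorems follow. ∎

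For the lower bounds we construct two models with exactly the same observed law. We first use an abstract state space. It consists of $[0,1]$, an entry state $\circ$, and exit states $[v]$ with labels $|v|\le3\tau$.

**LEMMA 1.** *Let $0<\tau\le T^{-1/2}$, $0<\rho\le1$, and $\gamma=\rho\tau/(4T)$. Put*

$$g(x)=\gamma(x-\tfrac12)\ \text{ for }x\in[0,1],\qquad g(\circ)=0,\qquad g([v])=v.$$

*There are two models $Y^t=\pm g(X^t)/2+\lambda+\varepsilon^t$, one for each sign, with the same law of $(X^t,Y^t)_{t\le T}$. In both, $\varepsilon^t$ is standard normal and independent of $\lambda,X^1,\dots,X^t,Y^1,\dots,Y^{t-1}$. The common law has the following properties.*

*(a) Exit states are absorbing. The probability $\pi$ of an exit by time $T$ lies in $(0,\rho]$, and the exit label has a symmetric law.*

*(b) $X^1$ equals $\circ$ with probability $\pi$ and is otherwise uniform on $[0,1]$.*

*(c) For $t\ge2$, given the observed past and given that $X^t$ is not an exit state, $X^t$ is uniform on $[0,1]$.*

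**Proof.** We construct model 0 with regression function 0 and model 1 with regression function $g$. Subtracting $g(X^t)/2$ from $Y^t$ then gives the lemma.

Let $\mu_t$ be the conditional mean of $Y^t$. Thus $\mu_t=\lambda$ in model 0 and $\mu_t=g(X^t)+\lambda$ in model 1. In both models let $\mu_1$ be uniform on $[-\tau,\tau]$ and independent of $X^1$. This defines $\lambda$. Put $\tau_t=\tau-(t-1)\gamma>0$ and $\Sigma_t=Y^1+\dots+Y^t$.

We choose the transitions inductively so that two statements hold. First, the joint law of $\mu_t$ and the history $(X^1,Y^1,\dots,X^t,Y^t)$ is the same in both models. Second, given a history without exit, $\mu_t$ has the density

$$f(\mu)\propto\mathbf 1\{|\mu|\le\tau_t\}\exp(\mu\Sigma_t-t\mu^2/2).$$

Both statements hold for $t=1$. After an exit we keep $X^t$ fixed, so that $\mu_t$ is fixed as well. Given a history without exit, define

$$f^*(\mu)=\exp\{-\gamma(|\Sigma_t|+T\tau)\}\,\mathbf 1\{|\mu|\le\tau_{t+1}\}\,f(\mu).$$

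On the support of $f$ the slope of $\log f$ is at most $|\Sigma_t|+T\tau$ in absolute value. Hence

$$f^*(\mu+y)\le f(\mu)\qquad\text{for all }\mu\text{ and all }|y|\le\gamma. \tag{6.11}$$

Given the history and $\mu_t=\mu$, let $X^{t+1}$ have at $x\in[0,1]$ the density

$$\frac{f^*(\mu)}{f(\mu)}\ \text{ in model 0},\qquad\frac{f^*(\mu+g(x)-g(X^t))}{f(\mu)}\ \text{ in model 1}.$$

By (6.11) these densities are at most one, and the numerators vanish where $f$ does. With the remaining probability the individual exits. In both models, given the history, $(X^{t+1},\mu_{t+1})$ then has the subprobability density $f^*(\mu_{t+1})$ on $[0,1]\times\mathbb R$. In particular, the two exit probabilities given the history agree, and they are positive.

Let $\nu_0$ and $\nu_1$ be the laws of $\lambda$ in the two models, given the history and an exit at this step. In model 0 an exiting individual independently draws $\lambda'$ from $\nu_1$ and moves to $[\lambda-\lambda']$. In model 1 it draws $\lambda'$ from $\nu_0$ and moves to $[\lambda'-\lambda]$. In both cases $(X^{t+1},\mu_{t+1})$ is distributed as $([\Lambda_0-\Lambda_1],\Lambda_0)$, where $\Lambda_0\sim\nu_0$ and $\Lambda_1\sim\nu_1$ are independent. The label is at most $2\tau+\gamma\le3\tau$ in absolute value. Drawing $Y^{t+1}$ from $N(\mu_{t+1},1)$ completes the induction and proves (c).

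We compute $\pi$ in model 0. There the $Y^t$ are i.i.d. $N(\lambda,1)$ given $\lambda$, and the exit time does not depend on $X^1$. So we may choose the law of $X^1$ as in (b). Using $\mathrm E|\Sigma_t|\le\sqrt T+T\tau$ and $\tau\sqrt T\le1$, we get

$$\pi\le\mathrm P(|\lambda|>\tau_T)+\gamma\sum_{t<T}(\mathrm E|\Sigma_t|+T\tau)\le\frac{T\gamma}\tau+3\gamma T^{3/2}\le\rho.$$

Finally, the construction is invariant under the joint reflection $x\mapsto1-x$, $[v]\mapsto[-v]$, $Y\mapsto-Y$, $\lambda\mapsto-\lambda$. Hence the exit label is symmetric. ∎

**Proof of Theorem 3.** It suffices to bound the risk from below by each term of (3.1) separately. We take $p=1$. For larger $p$ one adds independent uniform covariables with zero components.

*The first term.* Take $\lambda=0$ and i.i.d. uniform covariables. This is ordinary regression with $nT$ observations. Place $K=\lceil(nT)^{1/(2\beta+1)}\rceil$ disjoint smooth bumps in $[0,1]$, each with integral zero, width $1/K$, height $cK^{-\beta}$, and an arbitrary sign. For small $c$ these models belong to $\mathcal P(\alpha,0)$. Changing one sign moves $m$ by order $K^{-\beta-1}$ in $L_1$ and gives a Kullback–Leibler divergence of at most $Cc^2$. Assouad's lemma (Tsybakov, 2009, Ch. 2) gives a lower bound of order $K^{-\beta}$.

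For the other terms we embed the states of Lemma 1 in $[0,4]$. A *cell* is an interval of length $h\le1$ in $[3,4]$, parametrized affinely by $w\in[-3\tau,3\tau]$. Different cells are at least $h$ apart. On each cell $g$ will equal $w$ or $-w$. We extend $g$ linearly between the states and as a constant beyond them. If $\tau\le h^\alpha$, then

$$|g(x)-g(y)|\le6\tau\min\{1,|x-y|/h\}\le6\,\omega(|x-y|).$$

Thus $m=\pm g/2$ satisfies (A2) and the smoothness part of (A4). The two functions have distance $\gamma/4$ in $L_1[0,1]$. Suppose that two mixtures of models, one for each sign, give laws of the data with total variation distance at most $1/2$. Then the triangle inequality shows that every estimator has maximal risk at least $\gamma/16$.

*The second term.* For $\alpha=0$ it is dominated by the third term, so let $\alpha>0$ and $d>0$. Take $\tau=\min\{T^{-1/2},d/2\}$, $\rho=1-\delta$, and one cell of length $h=\tau^{1/\alpha}$. Map $[v]$ to the point of the cell with $w=v$, and map $\circ$ to its midpoint.

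By (c), condition (A3) holds with $\mathrm E\delta_t\ge1-\pi\ge\delta$. Each of $X^1$ and $X^T$ is uniform on $[0,1]$ with probability $1-\pi$ and lies in the cell otherwise. So they can be coupled at a cost of at most $\omega(h)\le2\tau\le d$. The two laws of the data coincide, and $\gamma=\rho\tau/(4T)$ has the required order.

*The third term.* We now make the first and last laws equal, by adding individuals who carry the exited mass back to the entry state. Random signs on a fine scale conceal this, a device also used by Robins and Ritov (1997).

For integers $K,L\ge1$ put

$$h=\frac1{2KL},\qquad\tau=\min\{T^{-1/2},h^\alpha\},\qquad\rho=\frac{1-\delta}{2L}.$$

Map $\circ$ to 2. Use $KL$ cells, and denote their points by $(l,k,w)$ with $1\le l\le L$ and $1\le k\le K$. For signs $s_{lk}$ put $g(l,k,w)=s_{lk}w$, and let $m=\vartheta g/2$ with $\vartheta=\pm1$.

Each individual independently draws a uniform index $k$ and a type $l\in\{0,\dots,L\}$. The type probabilities are proportional to $1,\pi,\dots,\pi$.

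- Type 0 follows the model of Lemma 1 with sign $\vartheta$, where $[v]$ is mapped to $(1,k,s_{1k}v)$.
- Type $l\ge1$ draws $w$ from the law of the exit label and starts at $(l,k,w)$. From period 2 on it stays at $(l+1,k,s_{lk}s_{l+1,k}w)$ if $l<L$, and at $\circ$ if $l=L$. Its effect is $\lambda=-m(X^1)$, and its errors are independent standard normal variables.

In both periods 1 and $T$, the entry state and each of the $L$ layers of cells have mass $\pi/(1+L\pi)$, and the remaining mass is uniform on $[0,1]$. Within a layer, $k$ is uniform and $w$ has the law of the exit label, because this law is symmetric. So $X^1$ and $X^T$ have the same law. Moreover,

$$\mathrm E\delta_t\ge\frac{1-\pi}{1+L\pi}\ge1-2L\rho=\delta.$$

All these models therefore belong to $\mathcal P(\alpha,0)$.

For $1\le l<L$, the responses of type $l$ have mean zero. Those of type $L$ have mean zero in period 1 and mean $-\vartheta s_{Lk}w/2$ afterward. By Lemma 1, the data of type 0 have a law that does not depend on $\vartheta$. Hence the law of the data of an individual with type $l$ and index $k$ depends on $(\vartheta,s)$ only through $\zeta_{lk}$, where

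$$\zeta_{0k}=s_{1k},\qquad\zeta_{lk}=s_{lk}s_{l+1,k}\quad(1\le l<L),\qquad\zeta_{Lk}=\vartheta s_{Lk}.$$

Let the $s_{lk}$ be independent uniform signs. For either value of $\vartheta$, any $L$ of the $L+1$ signs $\zeta_{0k},\dots,\zeta_{Lk}$ are then independent and uniform, and the signs for different $k$ are independent. Given the types and indices, the two mixtures thus coincide unless some index occurs in the sample with all $L+1$ types. This event has probability at most

$$K\cdot\frac nK\Big(\frac{n\pi}K\Big)^L\le n\Big(\frac n{2KL}\Big)^L.$$

For $\alpha=0$ take $L=1$ and $K=n^2$. For $\alpha>0$ take $L=\lceil\log_2(2n)\rceil$ and $K=\lceil n/L\rceil$, so that $h\ge1/(6n)$. In both cases the probability is at most $1/2$, and $\gamma\ge c\min\{T^{-1/2},n^{-\alpha}\}/(TL_n)$. This proves (3.1).

*Autoregressions.* Apply Lemma 1 with $T+1$ periods, $\tau=(T+1)^{-1/2}$, and $\rho=1/2$. Embed the states as for the second term, with the single cell $[3,4]$. Round $Y^t$ at random to a neighboring point $\widetilde Y^t$ of $10\mathbb Z+5$, with conditional mean $Y^t$. Put $U^0=X^1$. For $t\ge1$, let $U^t$ equal $X^{t+1}$ or $2\widetilde Y^t-X^{t+1}$ according to an independent fair coin.

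These two values lie in the separated sets $[0,4]$ and $20\mathbb Z+[6,10]$. Hence $X^{t+1}=\psi(U^t)$ for a Lipschitz function $\psi$ that is the identity on $[0,4]$. Their average is $\widetilde Y^t$, so

$$\mathrm E[U^t\mid\lambda,U^0,\dots,U^{t-1}]=\pm\tfrac12\,g(\psi(U^{t-1}))+\lambda.$$

The conditional variance is bounded by an absolute constant, and (A3) holds with $\mathrm E\delta_t\ge(1-\pi)/2\ge1/4$. The process $(U^t)$ is obtained from $(X^t,Y^t)$ by the same randomization in both models, so it has the same law in both. The regression functions have distance $\gamma/4\ge cT^{-3/2}$ in $L_1[0,1]$. ∎
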